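\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\dg}{degree}

\begin{document}

\title{A Short Proof of Global Optimality\\ for Path-Based Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Choosing $k$ medoids is NP-hard for general distances. For the minimax distance, Liu and Zhang showed that their global optimal path-based clustering (GOPC) algorithm, a greedy method with a candidate filter, solves the problem exactly. This paper gives a short, self-contained proof of that theorem. The proof rests on one exchange inequality, which is checked for one object at a time from the ultrametric property. Applied once, the inequality shows that greedy selection is optimal. Applied again, it shows that the filter loses nothing. The argument uses no tree representation and no partition into clusters, and it allows equal distances and objects with several nearest medoids.
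\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{P}{ath-based} clustering treats two objects as close when a chain of short steps leads from one to the other~\cite{fischer}. This idea is expressed by the minimax distance. Let $U$ be a set of $n$ objects, viewed as a complete graph with symmetric edge weights $e_{x,y}\geq 0$. For $x\neq y$, let $P_{x,y}$ be the set of paths joining $x$ and $y$, and put
\begin{equation}\label{eq:minimax}
d_{x,y}=\min_{p\in P_{x,y}}\ \max_{\{a,b\}\text{ an edge of }p} e_{a,b},
\qquad d_{x,x}=0.
\end{equation}

The $k$-medoids problem asks for $k$ objects that minimize the total distance from the data to the nearest chosen object. Liu and Zhang~\cite{liu} proposed the GOPC algorithm for this problem under the distance~\eqref{eq:minimax}. In each epoch it filters the objects by a nearest-neighbor test and then adds the surviving object that lowers the cost most. Their main theorem is that the resulting medoids are globally optimal.

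In this paper, we derive the whole theorem, including the correctness of the filter, from a single swap. To bring a new object into a solution, remove the medoid nearest to it among those not yet fixed. Lemma~\ref{lem:swap} bounds the cost of this swap, and it is the only lemma needed.

Section~\ref{sec:related} reviews earlier proofs and the sources of the ideas used here. Section~\ref{sec:proof} gives the proof, with the main result stated as Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} concludes.

\section{Related work}
\label{sec:related}

Liu and Zhang~\cite{liu} argued with the clusters of an optimal solution, setting aside as noise the objects that have several nearest medoids. They first showed that an object outside a cluster is equally far from all its members. From this they deduced that a medoid has the least degree in its cluster, and then that the nearest object of lower degree to a medoid is again a medoid. Finally, they compared two solutions cluster by cluster. Their last step is also a swap, but it depends on the three structural results before it. Without its filter, their algorithm is the BUILD procedure of Kaufman and Rousseeuw~\cite{kaufman}.

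The same optimization problem has been studied under the name $k$-median. Mendel and Naor~\cite{mendel} solved a generalization of it on ultrametrics by dynamic programming, and Wan et al.~\cite{wan} proved polynomial-time solvability under a connectivity measure. Cohen-Addad et al.~\cite{cohen} obtained nested optimal solutions on a class of hierarchically separated trees. Draganov et al.~\cite{draganov} extended that result to all ultrametrics and to powers of the distance. They represented the ultrametric by a tree, proved that farthest-first traversal solves $k$-center on relaxed ultrametrics, and reduced $k$-median to $k$-center on a second tree. Their construction also solves all $k$ in sorting time once the tree is given, a bound that we do not pursue.

Greedy selection is likewise exact for phylogenetic diversity, as shown by Steel~\cite{steel} and by Pardi and Goldman~\cite{pardi}. Grinberg and Petrov~\cite{petrov}, building on Bhargava's $p$-orderings, proved the analogous result for maximizing the sum of pairwise ultrametric distances. Grinberg and Liber~\cite{liber} recently unified these two settings. This suggests another route to greedy optimality: form the tree of balls, weight its edges so that the $k$-medoids cost becomes a constant minus a phylogenetic diversity, and apply the theorem for trees. That route needs the tree, the cost identity and the proof of the theorem for trees, and it leaves the filter untreated.

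Our proof borrows two ideas. Deducing greedy optimality from a four-term exchange inequality is standard; see Steel~\cite{steel}, the valuated matroids of Dress and Wenzel~\cite{dress}, and Murota~\cite{murota}, where exchange properties are established for laminar concave functions. Choosing a nearest point as the exchange partner is the projection device of Grinberg and Petrov~\cite{petrov}. What we add is a direct, term-by-term verification of the inequality for the $k$-medoids cost, and the observation that the same inequality justifies the filter.

\section{Proposed proof}
\label{sec:proof}

The notation is collected in Table~\ref{tab:notation}. No result from Section~\ref{sec:related} is used below.

\begin{table}[h]
\centering
\caption{Notation}
\label{tab:notation}
\begin{tabular}{c l}
\hline
Symbol & Meaning\\
\hline
$A+x$, $A-x$ & $A\cup\{x\}$ and $A\setminus\{x\}$.\\
$d_{y,A}$ & $\min_{a\in A}d_{y,a}$, the distance from $y$ to $A$.\\
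$E(A)$ & The cost of the medoid set $A$.\\
$\dg(x)$ & $\sum_{y\in U}d_{y,x}$, which equals $E(\{x\})$.\\
$M_t$ & $\{m_1,\dots,m_t\}$, with $M_0=\emptyset$.\\
\hline
\end{tabular}
\end{table}

\subsection{Problem formulation}

Once the medoids are fixed, it is best to assign each object to a nearest one. The cost of a nonempty medoid set $A\subseteq U$ is therefore
\begin{equation}\label{eq:cost}
E(A)=\sum_{y\in U}d_{y,A}.
\end{equation}
We call $A$ \emph{optimal} if no set of the same size has a smaller cost. Given $1\leq k\leq n$, the task is to find an optimal set of size $k$.

\begin{definition}\label{def:greedy}
A sequence $m_1,\dots,m_k$ of distinct objects is greedy if each $m_t$ minimizes $E(M_{t-1}+x)$ over all $x\in U\setminus M_{t-1}$.
\end{definition}

\subsection{Properties of medoids}

The distance $d$ is symmetric. A best path from $x$ to $z$, followed by a best path from $z$ to $y$, contains a path from $x$ to $y$. This gives the ultrametric property.

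\begin{property}\label{pro:ultra}
$d_{x,y}\leq\max(d_{x,z},d_{z,y})$ for all $x,y,z\in U$.
\end{property}

In the following lemma, $B$ is a solution and $A$ is the part of it that must be kept. The set $A$ may be empty.

\begin{lemma}\label{lem:swap}
Let $A\subsetneq B\subseteq U$ and $x\in U$, and let $z$ be an object of $B\setminus A$ nearest to $x$. Then
\begin{equation}\label{eq:swap}
E(B-z+x)+E(A+z)\leq E(B)+E(A+x).
\end{equation}
\end{lemma}

\begin{proof}
We compare the contributions of a single object $y$ to the two sides.
\begin{enumerate}
\item Suppose $d_{y,A+z}\leq d_{y,B}$. Since $A+x\subseteq B-z+x$, we also have $d_{y,B-z+x}\leq d_{y,A+x}$.

\item Suppose $d_{y,A+z}>d_{y,B}$, and let $w\in B$ be nearest to $y$. Then $w\notin A+z$, so $w$ survives the swap and $d_{y,B-z+x}\leq d_{y,B}$. The choice of $z$ gives $d_{x,z}\leq d_{x,w}$, so two uses of Property~\ref{pro:ultra} yield
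\[
d_{y,z}\leq\max(d_{y,x},d_{x,w})\leq\max(d_{y,x},d_{y,w}).
\]
As $d_{y,z}>d_{y,w}$, this forces $d_{y,z}\leq d_{y,x}$, and hence $d_{y,A+z}\leq d_{y,A+x}$.
\end{enumerate}
In both cases $d_{y,B-z+x}+d_{y,A+z}\leq d_{y,B}+d_{y,A+x}$. Summing over $y$ gives~\eqref{eq:swap}.
\end{proof}

\begin{theorem}\label{thm:greedy}
If $m_1,\dots,m_k$ is greedy, then $M_k$ is optimal.
\end{theorem}

\begin{proof}
We show by induction on $t\leq k$ that some optimal set of size $k$ contains $M_t$. This is trivial for $t=0$. Let $B$ be such a set for $M_{t-1}$. If $m_t\in B$, we keep $B$. Otherwise, apply Lemma~\ref{lem:swap} with $A=M_{t-1}$ and $x=m_t$. Greediness gives $E(A+x)\leq E(A+z)$, so $E(B-z+x)\leq E(B)$. Thus $B-z+x$ is an optimal set of size $k$ containing $M_t$. For $t=k$, the set obtained is $M_k$ itself.
\end{proof}

We now turn to the filter of Ref.~\cite{liu}. Given $x$, consider the objects of strictly smaller degree. Keep those nearest to $x$, and among these keep those of least degree. Call the resulting set $N(x)$. Fix a list of $U$ in nondecreasing order of degree; the word \emph{first} always refers to this list. If $N(x)\neq\emptyset$, let $nn(x)$ be its first member.

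\begin{theorem}\label{thm:filter}
Let $m_1,\dots,m_t$ be greedy and $N(m_t)\neq\emptyset$. Then $N(m_t)$ meets $M_{t-1}$. If every term of the sequence is the first minimizer at its step, then $nn(m_t)\in M_{t-1}$.
\end{theorem}

\begin{proof}
Let $u=nn(m_t)$. We may assume $u\notin M_{t-1}$, and so $u\notin M_t$. Let $m_j$ be nearest to $u$ in $M_t$, hence also in $M_j$. Greediness at step $j$, and Lemma~\ref{lem:swap} with $A=\emptyset$, $B=M_j$, $x=u$, $z=m_j$, give
\begin{equation}\label{eq:degree}
\begin{split}
0&\leq E(M_{j-1}+u)-E(M_j)\\
&\leq\dg(u)-\dg(m_j).
\end{split}
\end{equation}
So $\dg(m_j)\leq\dg(u)<\dg(m_t)$, and in particular $j<t$. Moreover,
\[
d_{m_t,m_j}\leq\max(d_{m_t,u},d_{u,m_j})=d_{m_t,u}.
\]
Since $u\in N(m_t)$, it follows that $m_j\in N(m_t)$, which proves the first claim.

Members of $N(m_t)$ have equal degree, so~\eqref{eq:degree} shows that $u$ was also a minimizer at step $j$. But $u$ precedes $m_j$ in the list. Under the hypothesis of the second claim this is impossible, and therefore $u\in M_{t-1}$.
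\end{proof}

\subsection{GOPC algorithm}

In epoch $t\geq2$, GOPC scores an object $x$ by its gain
\begin{equation}\label{eq:gain}
\begin{split}
r_t(x)&=\sum_{y\in U}\max(d_{y,M_{t-1}}-d_{y,x},\,0)\\
&=E(M_{t-1})-E(M_{t-1}+x).
\end{split}
\end{equation}
The method is restated in Algorithm~\ref{alg:gopc}. Given the distances, it takes $O(kn^2)$ time.

\begin{algorithm}[h]
\caption{GOPC~\cite{liu}, with ties made explicit}
\label{alg:gopc}
\begin{algorithmic}[1]
\State $m_1\gets$ the first object of least degree.
\For{$t=2,\dots,k$}
\State Call $x\notin M_{t-1}$ a candidate if $N(x)=\emptyset$ or $nn(x)\in M_{t-1}$.
\State $m_t\gets$ the first candidate of largest gain $r_t$.
\EndFor
\State \Return $M_k$.
\end{algorithmic}
\end{algorithm}

Liu and Zhang also allow a free choice among objects of equal gain. To cover this, define the \emph{free version} of Algorithm~\ref{alg:gopc} by replacing ``the first'' with ``any'' in lines 1 and 4, and letting any member of $N(x)$ serve as $nn(x)$ in line 3. In that version, the test $nn(x)\in M_{t-1}$ reads $N(x)\cap M_{t-1}\neq\emptyset$.

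\begin{theorem}\label{thm:main}
For every dataset and every $1\leq k\leq n$, both versions of GOPC have a candidate in every epoch, and the sets $M_1,\dots,M_k$ that they produce are all optimal.
\end{theorem}

\begin{proof}
We show by induction that the chosen sequence is greedy and that, in Algorithm~\ref{alg:gopc} as written, each term is the first minimizer at its step. This holds for $m_1$ because $\dg(x)=E(\{x\})$. In epoch $t$, let $x$ be the first minimizer of $E(M_{t-1}+x)$ over all of $U\setminus M_{t-1}$. Either $N(x)=\emptyset$, or Theorem~\ref{thm:filter} applies to $m_1,\dots,m_{t-1},x$. In both cases $x$ is a candidate. By~\eqref{eq:gain}, Algorithm~\ref{alg:gopc} selects $x$, and the free version selects an equally good object. This completes the induction. Theorem~\ref{thm:greedy} now applies to every initial segment of the sequence.
\end{proof}

In particular, the candidate selected in each epoch belongs, together with all the others selected, to a globally optimal set of $k$ medoids. This is Theorem~3 of Ref.~\cite{liu}.

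\subsection{Tie problem}

Two details left open in Ref.~\cite{liu} were fixed above. They place no restriction on the data, and two examples on the real line, with $k=2$, show that they cannot be ignored.
\begin{enumerate}
\item Objects with $N(x)=\emptyset$ pass the filter. For $U=\{0,1,10,11\}$ all degrees are equal, so discarding such objects would leave no candidate.
\item Ties in $nn$ are resolved consistently with the medoids. For $U=\{0,1,2,10,11\}$ we have $N(10)=N(11)=\{0,1,2\}$. Taking $m_1=0$ while fixing $nn(10)=nn(11)=2$ would discard both $10$ and $11$. The resulting cost would be $17$, whereas $E(\{0,10\})=3$.
\end{enumerate}

\subsection{Similarities and other costs}

If the edge weights are similarities, subtracting them from a large constant turns the maximin similarity into a minimax distance. Theorem~\ref{thm:main} therefore covers this variant of Ref.~\cite{liu} as well.

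Each case in the proof of Lemma~\ref{lem:swap} bounds the two terms on the left separately by the two terms on the right. Such bounds are preserved by any nondecreasing function. Hence all three theorems hold, with the same proofs, for
\[
E(A)=\sum_{y\in U}f_y(d_{y,A}),
\]
where each $f_y$ is nondecreasing, $\dg(x)=E(\{x\})$, and $r_t$ is the decrease in $E$. This includes weighted objects and the powers of the distance considered in Ref.~\cite{draganov}.

\section{Conclusion}
\label{sec:conclusion}

The global optimality of GOPC follows from one inequality about swapping an object for a nearest medoid. Taking $A$ to be the medoids already chosen proves that greedy selection is exact, and taking $A$ to be empty proves that the filter is safe. Because the inequality holds term by term, neither the cluster analysis of Ref.~\cite{liu} nor the tree reductions of Ref.~\cite{draganov} are needed. Only symmetry and Property~\ref{pro:ultra} were used, so the proof applies to every finite ultrametric.

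\end{document}
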